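# Sequential Allocation of Testing Resources under Unknown Log-Convex Reliability Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much extra reliability growth testing is needed when the components' growth curves are unknown. The planner knows only that each failure intensity is nonincreasing and log-convex, and learns from the failures seen in testing. The benchmark knows every curve and has budget $T$, but its intensity $u(\tau)$ after $\tau$ hours is counted as $(1+\epsilon)(u(\tau)+\kappa/\tau)$. For fixed accuracy and confidence, $\kappa$ is polylogarithmic in the number $N$ of components.

Consider coherent systems whose minimal cut sets have at most $k$ components, with risk measured by the minimal cut set bound. A budget of $O(T\log k)$ matches the benchmark for every $N$, and on some systems every policy needs $\Omega(T\log k)$. A plan fixed in advance needs $\Theta(TN)$ in the worst case. If risk is the exact unreliability, the worst-case sequential budget is $\Theta(Tk)$. A budget of $(1+\epsilon)T$ suffices for the cut set bound of fault trees without repeated components, and for the exact reliability of a series of parallel groups of identical components.

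## 1 Introduction

During development, a component is tested until it fails, the cause is corrected, and testing resumes. Its failure intensity therefore falls along a *growth curve*. A program with many components and one budget must decide how far to follow each curve. The curves of new designs are poorly known, and an hour spent on the wrong component cannot be recovered. This paper determines how much test time that ignorance costs.

The standard growth curve is the power law of Duane [9], which Crow [8] developed into the AMSAA nonhomogeneous Poisson model. Models built from individual failure modes lead to mixtures of exponentials [16]. All of these curves are nonincreasing and log-convex, so each further hour removes no larger a fraction of the intensity than the hour before. That is the only property of the curves we assume.

Coit [7] allocated test time in a series system under the AMSAA model, and Lyu et al. [15] treated software components with specified growth curves. Carrozza et al. [6] reallocated effort dynamically in an industrial study. The closest work is that of Heydari and Sullivan [12]. They let the AMSAA parameters range over a budgeted uncertainty set and compute the best fixed plan for series and series-parallel systems. They leave open the sequential problem, in which testing reduces the uncertainty as it proceeds. We know of no earlier guarantee for that problem in general coherent systems.

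We compare a sequential policy with a planner who knows all the curves and has $T$ hours of a single resource. The informed planner's intensities are inflated slightly, as in Equation (2), to allow for what failure counts cannot resolve. For fixed accuracy and confidence, and minimal cut sets of at most $k$ components, the results are as follows.

- For the minimal cut set bound on unreliability, $O(T\log k)$ hours suffice however large the system is (Theorem 2). On some systems every randomized policy needs $\Omega(T\log k)$ hours, even when mission failures are arbitrarily rare (Theorem 4). This pair of bounds is the main result.
- For exact unreliability, without assuming that failures are rare, the worst-case budget is $\Theta(Tk)$ (Theorem 3 and Counterexample 2).
- For the cut set bound of fault trees without repeated components, and for the exact reliability of the systems in [12], $(1+\epsilon)T$ hours suffice (Theorem 1).

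A fixed plan may need order $TN$ hours even for a series system of AMSAA components (Counterexample 1). The lower bounds for sequential policies use log-convex curves that are not power laws.

Our rule for splitting time within a cut set is adapted from the online covering algorithms of Buchbinder and Naor [5] and Gupta and Nagarajan [11]. The rule in Theorem 3 follows Koufogiannakis and Young [13]. In those problems the constraints arrive over time. Here they are all known in advance and only the returns to testing are hidden, so the lower bounds for online covering do not apply. Our construction uses the fact, familiar from property testing [3], that a code of large dual distance is hard to distinguish from noise.

Unknown concave improvement also appears in improving bandits [4, 14], where the benchmark uses a single arm. It appears in repeated resource allocation [10] as well, where the budget is divided afresh in each round.

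Section 2 defines the problem and estimates the curves. Section 3 treats series-parallel and other tree systems, and Section 4 treats general coherent systems. Section 5 proves the logarithmic lower bound, and Section 6 concludes.

## 2 Background and Problem Definition

Consider a coherent system [2] with components $\ell=1,\dots,N$ and family of minimal cut sets $\mathcal C$. Its *order* is $k=\max_{C\in\mathcal C}|C|$. For a nonnegative vector $y$, write $\|y\|=\sum_\ell y_\ell$ and $y(C)=\sum_{\ell\in C}y_\ell$.

Component $\ell$ has a growth curve $u_\ell:(0,\infty)\to(0,\infty)$ that is nonincreasing, log-convex and integrable near zero. Its test failures form a Poisson process of intensity $u_\ell$ in its own test time, independently of the other components. After $\tau_\ell$ hours, its *hazard* for a mission of length $t$ is $h_\ell=t\,u_\ell(\tau_\ell)$. Components fail during the mission independently, with probabilities $1-e^{-h_\ell}$.

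Let $F(h)$ be the probability that the system fails, and let $Q(h)=\sum_{C\in\mathcal C}\prod_{\ell\in C}h_\ell$ be the minimal cut set bound. Then

$$F(h)\le Q(h)\le e^{\|h\|}F(h). \tag{1}$$

The first inequality is the union bound. For the second, the events "exactly the components of $C$ fail" are disjoint and have probabilities $e^{-\|h\|}\prod_{\ell\in C}(e^{h_\ell}-1)$. Thus $F$ and $Q$ nearly agree when component failures during a mission are rare.

A *policy* chooses what to test from the failures seen so far, and it may randomize. It knows the system, $t$ and $T$, but not the curves. Its *budget* is a sure upper bound on its total test time, and $h$ denotes its final hazards.

The informed planner chooses a plan in $X_T=\{\tau^*>0:\|\tau^*\|\le T\}$ and is charged the hazards

$$\bar h_\ell(\tau^*)=(1+\epsilon)\,t\left(u_\ell(\tau_\ell^*)+\frac{\kappa}{\tau_\ell^*}\right). \tag{2}$$

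Given $\epsilon\in(0,1]$ and $\delta\in(0,1)$, our policies use

$$\gamma=\frac{\epsilon}{10},\qquad m=\left\lceil\frac{\ln(N/\gamma)}{\ln(1+\gamma)}\right\rceil,\qquad \eta=\frac{\gamma}{4m+2},\qquad \kappa=\frac{10}{\gamma\eta^2}\ln\frac{2N(m+1)}{\delta}. \tag{3}$$

**Remark 1.** The constant $\kappa$ depends on neither $T$ nor the curves. Suppose $\tau u_\ell(\tau)\to\infty$ for all $\ell$, as in the AMSAA model. For large $T$ we then have $\kappa/\tau\le\epsilon u_\ell(\tau)$ whenever $\tau\ge\epsilon T/N$. Adding $\epsilon T/N$ hours per component to any plan of budget $(1-\epsilon)T$ gives a plan in $X_T$. Its hazards (2) are at most $(1+\epsilon)^2$ times the true hazards of the original plan.

**Remark 2.** The proofs of the upper bounds allow $t$ to depend on $\ell$. Unequal hourly costs are therefore covered by measuring each component's test time in units of cost.

Giving $T$ hours to every component matches any plan in $X_T$. A fixed plan cannot do much better.

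**Counterexample 1.** Take a series system with AMSAA curves $u_\ell(\tau)=\lambda_\ell\tau^{-1/2}$. Let $\lambda_\ell=1$, except that one uniformly random component has $\lambda_\ell=\lambda$. Give that component $T/2$ hours and divide the rest equally. For large $\lambda$, this plan has $Q(\bar h)\le 3t\lambda(T/2)^{-1/2}$.

A fixed plan of budget $\Gamma T$ gives that component at most $2\Gamma T/N$ hours with probability at least $1/2$. In that case $Q(h)/Q(\bar h)\ge\frac16\sqrt{N/\Gamma}$. Hence $\Gamma\ge N/36$ is necessary.

Now scale all the $\lambda_\ell$ down and $t$ up by the same large factor. No failure is likely to be seen, so every policy acts as a fixed plan. This shows that $\kappa$ cannot be set to zero in our theorems.

We next turn failure counts into curves that a policy can optimize. Define *grid points* $a_i=(\gamma T/N)(1+\gamma)^i$ for $i\ge0$, so that $a_m\ge T$. Fix a component $\ell$, let $n_i$ count its failures in $(a_i,a_{i+1}]$, and put

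$$X_i=-\ln\frac{t\,(n_i+\gamma\kappa)}{\gamma a_i},\qquad \sigma_i=\max\left\{0,\ \min_{j\le i}\frac{X_{j+1}-X_j+2\eta}{\gamma a_j}\right\}.$$

Let $x_\ell$ be the continuous function on $[a_0,\infty)$ with $x_\ell(a_0)=X_0+\eta-\gamma$, slope $\sigma_i$ on $[a_i,a_{i+1}]$ for $i<m$, and slope zero beyond $a_m$. It is always concave and nondecreasing. Put $g_\ell=e^{-x_\ell}$, $g(y)=(g_\ell(y_\ell))_\ell$ and $T'=(1+2\gamma)T$.

Our policies maintain *nominal times* $y_\ell\ge a_0$ and test component $\ell$ for $(1+\gamma)^2y_\ell$ hours. This reveals $x_\ell$ up to $y_\ell^+$, the first grid point strictly above $y_\ell$. Continuing $x_\ell$ linearly beyond $y_\ell^+$ with its last known slope defines the *optimistic curve* $g_\ell^+$. It satisfies $g_\ell^+\le g_\ell$, with equality on $[a_0,y_\ell^+]$, and it can only rise as testing proceeds.

**Lemma 1.** *With probability at least $1-\delta$, both of the following hold.*

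*(i) $t\,u_\ell((1+\gamma)^2y)\le g_\ell(y)$ for all $\ell$ and all $y\ge a_0$.*

*(ii) For every $\tau^*\in X_T$ there is a vector $y^*\ge a_0$ with $\|y^*\|\le T'$ and $g(y^*)\le e^{-\gamma}\bar h(\tau^*)$.*

**Proof.** Drop the index $\ell$ and set

$$w(\tau)=\int_0^1u((1+\gamma s)\tau)\,ds+\frac{\kappa}{\tau}.$$

Sums and integrals of log-convex functions are log-convex. Hence $\xi=-\ln(tw)$ is concave and nondecreasing.

The count $n_i$ is Poisson, and its mean $\mu_i$ satisfies $w(a_i)=(\mu_i+\gamma\kappa)/(\gamma a_i)$. Bernstein's inequality with $D=\eta(\mu_i+\gamma\kappa)/2$ gives

$$\Pr(|n_i-\mu_i|\ge D)\le2\exp\left(-\frac{D^2}{2\mu_i+2D/3}\right)\le2e^{-\eta^2\gamma\kappa/10}=\frac{\delta}{N(m+1)}.$$

With probability at least $1-\delta$, therefore, $|X_i-\xi(a_i)|\le\eta$ for all components and all $i\le m$.

On this event, let $c_i$ be the slope of the chord of $\xi$ over $[a_i,a_{i+1}]$. The $c_i$ are nonnegative and nonincreasing, so $c_i\le\sigma_i\le c_i+4\eta/(\gamma a_i)$. Summing the increments gives

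$$\xi(a_i)-\gamma\le x(a_i)\le\xi(a_i)-\gamma+(4i+2)\eta\le\xi(a_i),\qquad i\le m.$$

Concavity and monotonicity of $\xi$ now give $x\le\xi$ on $[a_0,\infty)$. Since $w(y)\ge u((1+\gamma)y)$, (i) follows.

For (ii), round each $\tau_\ell^*$ up to a grid point $y_\ell^*\le a_m$. Then $\|y^*\|\le(1+\gamma)T+Na_0=T'$, and $g_\ell(y_\ell^*)\le e^\gamma t\,w(\tau_\ell^*)$. Finally, $w(\tau)\le u(\tau)+\kappa/\tau$ and $e^{2\gamma}\le1+\epsilon$. ∎

The main notation for Sections 3 and 4 is collected below.

| Symbol | Meaning |
|---|---|
| $k$ | Size of the largest minimal cut set |
| $F,\ Q$ | Unreliability and its cut set bound |
| $h,\ \bar h(\tau^*)$ | Hazards of the policy and of the benchmark |
| $y,\ y^+$ | Nominal times and the next grid points |
| $g,\ g^+$ | Estimated and optimistic hazard curves |
| $T'$ | $(1+2\gamma)T$ |

## 3 Solution Method for Series-Parallel Systems

A *tree system* is either a single component or a gate that fails when at least $j$ of its $n$ inputs fail, where the inputs are tree systems on disjoint components. Series and parallel connections are the cases $j=1$ and $j=n$.

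We also consider the systems of [12]. There, subsystem $\ell$ holds $M_\ell$ parallel copies of design $\ell$, all improved by the same testing, and the reliability is

$$R(h)=\prod_{\ell=1}^N\left[1-(1-e^{-h_\ell})^{M_\ell}\right]. \tag{4}$$

In both cases we show that an optimal plan for a small budget can be extended to an optimal plan for a larger one. Let $f$ be continuous on an orthant $\{y\ge a\}$. Call $y$ *efficient* if it minimizes $f$ among points with the same sum. Call $f$ *extendable* if, for every efficient $y$ and every $s>\|y\|$, some efficient $y'\ge y$ has sum $s$. The following argument is due to Quah [17].

**Lemma 2.** *A continuous, convex and submodular function $f$ is extendable.*

**Proof.** Let $y$ be efficient, and let $y''$ be efficient with sum $s>\|y\|$. Choose $\lambda\in[0,1]$ so that $p=\lambda y''+(1-\lambda)(y\wedge y'')$ has sum $\|y\|$. Then $y'=\lambda y+(1-\lambda)(y\vee y'')\ge y$ has sum $s$. Convexity and submodularity give $f(p)+f(y')\le f(y)+f(y'')$. Since $f(p)\ge f(y)$, the point $y'$ is efficient. ∎

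**Lemma 3.** *Let $g_1,\dots,g_N$ be positive, continuous, nonincreasing and log-convex on $[a_0,\infty)$. Then $Q(g(y))$ is extendable for every tree system, and so is $-\ln R(g(y))$.*

**Proof.** For tree systems we use induction, the case of one component being trivial. At a gate, $Q=e_j(Q_1,\dots,Q_n)$, where $e_j$ is the elementary symmetric polynomial.

Each $Q_i(g(y))$ is log-convex in $y$. Its minimum $V_i(s)$ over plans of sum $s$ is therefore continuous, nonincreasing and log-convex. It follows that

$$f(s_1,\dots,s_n)=\ln e_j(V_1(s_1),\dots,V_n(s_n))$$

is convex. For $a\ne b$, let $E_i$ denote the elementary symmetric polynomials of the arguments other than $V_a$ and $V_b$. Newton's inequalities give

$$\frac{\partial^2\ln e_j}{\partial V_a\,\partial V_b}=\frac{E_jE_{j-2}-E_{j-1}^2}{e_j^2}\le0.$$

Since all the $V_i$ are nonincreasing, $f$ is submodular.

Now let $y$ be efficient. Because $e_j$ is strictly increasing on positive arguments, the part of $y$ in each input is efficient, and the vector of their sums is efficient for $f$. Lemma 2 extends that vector to any larger total. The induction hypothesis then extends each part to its new sum.

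For (4), put $q=1-e^{-h}$. The derivative of $-\ln[1-(1-e^{-h})^M]$ is $M/(1+q^{-1}+\dots+q^{1-M})$, which is positive and nondecreasing in $h$. Thus $-\ln R(g(y))$ is a sum of convex functions of single variables, and Lemma 2 applies. ∎

Let $\Phi$ denote $Q$ for a tree system and $-\ln R$ for a system (4).

> **Algorithm 1** (optimistic replanning)
>
> 1. Set $y_\ell=a_0$ for all $\ell$, and test accordingly.
> 2. Consider the points $y'$ that are efficient for $\Phi\circ g^+$ and satisfy $y\le y'\le y^+$ and $\|y'\|\le T'$. Choose one with the largest sum.
> 3. Set $y=y'$, test accordingly, and update $y^+$ and $g^+$. If $\|y\|<T'$, return to Step 2.

**Theorem 1.** *Algorithm 1 has budget at most $(1+\epsilon)T$. With probability at least $1-\delta$, the following holds for all $\tau^*\in X_T$: for a tree system, $Q(h)\le Q(\bar h(\tau^*))$, and for a system (4), $R(h)\ge R(\bar h(\tau^*))$.*

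**Proof.** We claim that $y$ is always efficient for the current $\Phi\circ g^+$ and for $\Phi\circ g$. Initially it is the only point with its sum. Given the claim, the candidates in Step 2 form a compact set containing $y$, so $y'$ exists. We have $g^+_{\rm old}\le g^+_{\rm new}\le g$ everywhere, with equality at $y'$. Hence $y'$ is efficient for all three, which proves the claim.

If $\|y'\|<T'$ and $y'<y^+$ in every coordinate, Lemma 3 supplies a candidate with a larger sum. Each iteration therefore finishes or reaches a new grid point, and the algorithm terminates with $\|y\|=T'$. It uses $(1+\gamma)^2T'\le e^{4\gamma}T\le(1+\epsilon)T$ hours.

On the event of Lemma 1,

$$\Phi(h)\le\Phi(g(y))\le\Phi(g(y^*))\le\Phi(\bar h(\tau^*)).\qquad∎$$

## 4 Solution Method for General Coherent Systems

For general systems we divide the test time among the cut sets. At nominal times $y$, define

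$$Q_C(y)=\prod_{\ell\in C}g_\ell(y_\ell),\qquad p_C=\frac{Q_C(y)}{Q(g(y))},\qquad \alpha_\ell=y_\ell\,x_\ell'(y_\ell+).$$

Here $p_C$ is the share of the risk due to $C$, and $\alpha_\ell$ is the current slope of the component's log-log (Duane) plot. Each cut set receives time in proportion to $p_C$. It divides half of that time equally and half in proportion to the slopes:

$$\frac{dy_\ell}{ds}=\sum_{C\ni\ell}\frac{p_C}{2}\left(\frac1{|C|}+\frac{\alpha_\ell}{\alpha(C)}\right). \tag{5}$$

When $\alpha(C)=0$, the last fraction is read as $1/|C|$. The rates sum to one. They are smooth between the finitely many crossings of grid points, so the trajectory is well defined.

> **Algorithm 2** (cut set allocation)
>
> 1. Set $y_\ell=a_0$ for all $\ell$.
> 2. Follow (5) for nominal time $S=40\,T'\ln(2k)$.
> 3. Repeat the following until a further nominal time $T'\ln(1/\gamma)$ has been used. Choose $v\ge0$ with $\|v\|=T'$ to minimize $Q(g^+(y+v))$. Move to $y+\lambda v$, where $\lambda\in(0,1]$ is the largest value allowed by the remaining time and by $y+\lambda v\le y^+$.

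Step 3 makes finitely many moves, because each move is a full step, reaches a grid point, or ends the algorithm.

**Theorem 2.** *For every coherent system of order $k$, Algorithm 2 has budget at most $64\,T\ln(2k/\epsilon)$. With probability at least $1-\delta$, every $\tau^*\in X_T$ satisfies*

$$F(h)\le Q(h)\le Q(\bar h(\tau^*))\le e^{\|\bar h(\tau^*)\|}F(\bar h(\tau^*)).$$

**Proof.** Since $\gamma\le0.1$, the test time is at most

$$1.21\left[0.1+1.2\left(40\ln(2k)+\ln(10/\epsilon)\right)\right]T\le64\,T\ln(2k/\epsilon).$$

By (1), only the middle inequality needs proof. Work on the event of Lemma 1, fix $\tau^*$, and take $y^*$ from that lemma.

*Step 2 comes within a factor of two.* Suppose that $Q(g(y))>2Q(g(y^*))$ at the end of Step 2, and hence throughout it. Define

$$\Psi(y)=\sum_\ell y_\ell^*\ln\left(1+\frac{ky_\ell}{y_\ell^*}\right),\qquad \rho_\ell=\frac{\partial\Psi}{\partial y_\ell}=\frac{1}{1/k+y_\ell/y_\ell^*}\ge\frac12\min\left\{k,\frac{y_\ell^*}{y_\ell}\right\}.$$

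Call $C$ *deficient* if $Q_C(y)>Q_C(y^*)$. The other cut sets contribute at most $Q(g(y^*))$ to $Q(g(y))$. The deficient ones therefore have total share greater than $1/2$.

For a deficient $C$, concavity gives

$$0<\sum_{\ell\in C}\left[x_\ell(y_\ell^*)-x_\ell(y_\ell)\right]\le\sum_{\ell\in C}\alpha_\ell\left(\frac{y_\ell^*}{y_\ell}-1\right). \tag{6}$$

In particular, $\alpha(C)>0$. If some $\ell\in C$ has $y_\ell^*/y_\ell\ge k$, then $\sum_{\ell\in C}\rho_\ell/|C|\ge1/2$. Otherwise (6) gives $\sum_{\ell\in C}\rho_\ell\alpha_\ell/\alpha(C)\ge1/2$. In either case $C$ contributes at least $p_C/4$ to $d\Psi/ds$. Thus $d\Psi/ds\ge1/8$, and Step 2 ends with

$$\Psi\ge S/8=T'\ln(32k^5).$$

On the other hand, Jensen's inequality and $\|y^*\|\le T'$ give $\Psi\le T'\ln(1+k\|y\|/T')$. Since $\|y\|\le T'+S$ and $\ln(2k)\le k\ln2$,

$$\Psi\le T'\ln\left(1+k+40k\ln(2k)\right)\le T'\ln(30k^2).$$

This is a contradiction.

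*Step 3 removes the factor of two.* Put $\Delta(y)=\ln Q(g(y))-\ln Q(g(y^*))$. The choice of $v$ and monotonicity give

$$Q(g^+(y+v))\le Q(g^+(y+y^*))\le Q(g(y^*)).$$

The function $\ln Q(g^+(\cdot))$ is convex, and it equals $\ln Q(g(\cdot))$ at both $y$ and $y+\lambda v$. Hence $\Delta(y+\lambda v)\le(1-\lambda)\Delta(y)$.

Each move thus multiplies $\max\{\Delta,0\}$ by at most $e^{-\lambda}$. The step lengths sum to $\ln(1/\gamma)$, so finally $\Delta\le\gamma\ln2\le\gamma$. Lemma 1 now gives

$$Q(h)\le Q(g(y))\le e^\gamma Q(g(y^*))\le Q(e^\gamma g(y^*))\le Q(\bar h(\tau^*)).\qquad∎$$

When component failures are common, $Q$ can be far above $F$. The exact unreliability can still be matched, at a higher cost.

**Theorem 3.** *For every coherent system of order $k$, there is a policy with budget at most $4kT/\epsilon$ for which, with probability at least $1-\delta$,*

$$F(h)\le(1+\epsilon)F(\bar h(\tau^*))\quad\text{for all }\tau^*\in X_T.$$

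**Proof.** Order the cut sets. Under hazards $g(y)$, and conditional on system failure, let $p'_C$ be the probability that $C$ is the first cut set whose components all fail. Start from $y_\ell=a_0$ and follow $dy_\ell/ds=\sum_{C\ni\ell}p'_C/|C|$ for nominal time $2kT'/\epsilon$. The test time is at most $1.21(0.1+2.4k/\epsilon)T\le4kT/\epsilon$.

Take $y^*$ from Lemma 1, and suppose that $F(g(y))>(1+\epsilon)F(g(y^*))$ throughout. Couple the two missions by letting a component fail when its own standard exponential variable lies below its hazard. Given failure under $y$, the system survives under $y^*$ with probability greater than $\epsilon/2$. In that case the first failed cut set contains a component with $y_\ell<y_\ell^*$.

It follows that $\sum_\ell\min\{y_\ell,y_\ell^*\}$ grows at a rate above $\epsilon/(2k)$. It then ends above $T'$, which is impossible. Lemma 1 completes the proof. ∎

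The factor $k$ in Theorem 3 is necessary.

**Counterexample 2.** Take $k$ components in parallel, with $T=2$ and $t=e^{\Lambda/2}/A$. One uniformly random component has the curve $Ae^{-\Lambda\tau}$. The others have the curve $Ae^{-\Lambda\min\{\tau,1/4\}}$. If $A\ge\kappa e^\Lambda$, any plan giving the special component one hour has $F(\bar h)\le4e^{-\Lambda/2}$.

The data do not depend on which component is special until it has been tested for $1/4$ hour. A policy with budget $k/8$ brings at most $k/2$ components that far. With probability at least $1/2$ it leaves every hazard at or above $e^{\Lambda/4}$, and then $F(h)\to1$ as $\Lambda\to\infty$.

## 5 Lower Bound for General Coherent Systems

We now show that the logarithm in Theorem 2 cannot be removed. We build a system in $d$ levels whose cut sets have $2^{O(d)}$ components. Each level hides two components that must be tested, and finding them costs a policy a constant amount per level. The informed planner serves all the levels with one investment of constant size.

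### 5.1 Construction

Each component $w$ has a known price $\pi_w>0$ and a hidden cap $\operatorname{cap}(w)\in(0,\infty]$. Its curve is

$$u_w(\tau)=A\exp\left(-\Lambda\min\{\tau/\pi_w,\ \operatorname{cap}(w)\}\right), \tag{7}$$

which is nonincreasing and log-convex. Call $\tau_w/\pi_w$ the *effort* on $w$, and call the minimum of effort and cap its *progress*.

Generate the failures of $w$ from the points of a unit-rate planar Poisson process that lie under $u_w$. The data on $w$ then do not depend on its cap until the effort reaches the cap.

**Parameters.** Put $\theta=2^{-11}$ and $n_0=1$. For $i=1,\dots,d$, put

$$q_i=2^{i-1},\qquad b_i=2^{23}q_i^2,\qquad n_i=b_in_{i-1}.$$

Level $i$ has $n_i$ *cells*, each containing $2^i$ *slots*. Level 0 is a single slot with infinite cap. We describe the passage from level $i-1$ to level $i$, writing $q=q_i$ and $b=b_i$.

Fix a linear code $\mathcal B\subseteq\{0,1\}^b$ with at most $2^{b/64}$ words, such that any $\theta b$ entries of a uniform word are independent fair bits. Such a code exists by the Gilbert–Varshamov argument. Choose the $b$ columns of a generator matrix in $\mathbb F_2^{b/64}$ one at a time, avoiding all sums of fewer than $\theta b$ earlier columns. There are at most $(e/\theta)^{\theta b}<2^{b/64}$ such sums.

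Split $[b]=\{1,\dots,b\}$ into $G=2^{17}q$ groups of size $64q$. A *shift* is a map $f:[b]\to\mathbb Z_q$ that is constant on each group. There are $q^G\le2^{b/64}$ shifts.

An array $Y\in\{0,1\}^{[b]\times\mathbb Z_q}$ is *irregular* if, for every shift $f$ and every word $W\in\mathcal B$, at least $b/4$ indices $j$ have $Y(j,f(j))\ne W_j$. By Hoeffding's inequality and a union bound, a uniform array fails to be irregular with probability at most

$$2^{b/32}e^{-b/8}\le e^{-b/10}. \tag{8}$$

**Slots.** For each cell $c$ of level $i-1$, identify its slots with $\mathbb Z_q$. Create the level-$i$ slots $(c,j,a,s)$ for $j\in[b]$, $a\in\mathbb Z_q$ and $s\in\{0,1\}$. Slots with the same $(c,j)$ form a cell of level $i$.

A *layout* assigns a shift $f_c$ and an array $Y_c$ to every $c$. Given a layout, define the following for each cell $c$ and each slot $v$ of $c$.

- The *dead set* of $c$ is $D_c=\{(c,j,a,1-Y_c(j,a)):j\in[b],\ a\in\mathbb Z_q\}$.
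- The *row* of $v$ is the set of positions $\{(j,f_c(j)+v):j\in[b]\}$.
- The *bundle* of $v$ consists of the $b$ slots $(c,j,a,Y_c(j,a))$ with $(j,a)$ in the row of $v$.

The rows partition the array. The bundles are disjoint from one another and from the dead sets. Each bundle has one slot in each of the $b$ cells created from $c$.

**Flags.** Number the possible layouts by $\mathbb Z_L$, where $L=L_i$. For each $c$, create $2L$ *flags* $(c,1,p)$ and $(c,2,p)$, with $p\in\mathbb Z_L$.

**Cut sets.** Let $\mathcal C_0=\{\emptyset\}$. The members of $\mathcal C_i$ are all sets formed as follows.

1. Choose $c$, $p_1$ and $p_2$ such that $Y_c$ is irregular in layout number $p_1+p_2$.
2. Choose $C\in\mathcal C_{i-1}$. Keep its flags, and replace each of its slots by any one slot of that slot's bundle in this layout.
3. Add the dead set $D_c$ of this layout and the flags $(c,1,p_1)$ and $(c,2,p_2)$.

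All members of $\mathcal C_d$ have the same size,

$$k_d=\sum_{i\le d}(b_iq_i+2)\le2^{23+3d}.$$

They are therefore the minimal cut sets of a monotone system. Its components are the slots of level $d$, at price $1/n_d$, and the flags of all levels, at price $1/(2L_in_{i-1}b_i)$ for level $i$.

**Caps.** The system above is known to the policy. Only the caps are random, and the choices made at different levels are independent. At level $i$, proceed as follows.

1. Choose a uniform cell $\omega$ of level $i-1$, and independent uniform shifts $f_c$.
2. For $c\ne\omega$, fill each row of $Y_c$ with an independent uniform word of $\mathcal B$. Let $Y_\omega$ be a uniform array. This is the *true layout*, and its dead slots have cap $1/(16q)$.
3. For each slot $v$ of level $i-1$, choose an independent uniform $j_v\in[b]$. The slot with that index in the true bundle of $v$ inherits the cap of $v$.
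4. Choose $p_1$ uniformly, and choose $p_2$ so that $p_1+p_2$ numbers the true layout. The *true flags* $(\omega,1,p_1)$ and $(\omega,2,p_2)$ have cap $b/16$.

All other new slots and flags have infinite cap.

Finally, put $r_0=0$ and $r_i=r_{i-1}+3b_i/16$. The $b_i$ grow by a factor of four, so $r_i\le b_i/4$.

### 5.2 The Informed Plan

**Lemma 4.** *For every outcome there is an effort vector $z\le\operatorname{cap}$ with $\sum_w\pi_wz_w\le2$ and $z(C)\ge r_d$ for all $C\in\mathcal C_d$. If $Y_\omega$ is irregular at every level, then some $C\in\mathcal C_d$ has total cap exactly $r_d$ and contains all the true flags.*

**Proof.** We build $z$ level by level, keeping a total of at least one in every cell. Start with $z=1$ at level 0. At level $i$, keep the values of the earlier flags and make these assignments:

- each slot in the true bundle of $v$ receives $z_v$;
- the slots of $D_\omega$ and the two true flags receive their caps;
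- the other flags of $\omega$ receive $b/4$;
- all remaining new slots and flags receive zero.

The caps are respected, and each new cell has total at least one. Consider a member of $\mathcal C_i$ formed from $c$, two flags, and $C\in\mathcal C_{i-1}$.

*Case 1: $c\ne\omega$.* The set contains the dead set of some irregular array. The true bundle of a slot $v$ of $c$ follows the shift $f_c+v$ and spells a word of $\mathcal B$. It therefore has at least $b/4$ slots in that dead set. Summing over $v$ gives a total of at least $b/4\ge r_i$.

*Case 2: $c=\omega$, and one of the two flags is not true.* That flag alone contributes $b/4\ge r_i$.

*Case 3: both flags are true.* The layout is then the true layout, so the total is $b/16+2(b/16)+z(C)\ge r_i$.

For the cost, the total $m_i$ on the slots of level $i$ satisfies $m_i=b_im_{i-1}+b_i/16$. The slots of level $d$ thus cost $m_d/n_d=1+\sum_i1/(16n_{i-1})$. The flags of level $i$ cost at most $1/(4n_{i-1})$. Since $\sum_i1/n_{i-1}\le2$, the whole cost is at most 2.

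For the last assertion, choose the true flags at every level, and replace each slot by the slot that inherits its cap. Level $i$ adds exactly $3b_i/16$ to the total cap. ∎

### 5.3 The Cost of Finding the True Flags

We first show that reading a small part of an array does not distinguish $\omega$ from the other cells.

**Lemma 5.** *Fix indices $j_v$ for $v\in\mathbb Z_q$, and let $f$ be a uniform shift. A procedure is told the values $f(j_v)$ and then adaptively reads at most $\theta bq/4$ entries of an array $Y$. Suppose either that $Y$ is uniform, or that its rows under $f$ are independent uniform words of $\mathcal B$. The two resulting laws of its observations differ by at most $1/64$ in total variation.*

**Proof.** Given $f$, consider a sequence of answers whose positions meet each row at most $\theta b$ times. By the choice of $\mathcal B$, it has the same probability under both laws. It therefore suffices to bound, for uniform $Y$, the probability that the set $P$ of positions read meets some row more than $\theta b$ times.

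Call a group *free* if it contains no $j_v$. At most $q\le\theta G/4$ groups are not free. For uniform $Y$, the set $P$ is independent of the values of $f$ on the free groups.

Condition on $P$ and fix a row. For each free group $J$, let $Z_J\in[0,1]$ be the fraction of the row's positions in $J$ that belong to $P$. The $Z_J$ are independent, and

$$\operatorname{Var}\Big(\sum_JZ_J\Big)\le\mathbb E\sum_JZ_J\le\frac{|P|}{64q^2}\le\frac{\theta G}{4}.$$

If the row meets $P$ more than $\theta b$ times, then $\sum_JZ_J$ exceeds its mean by more than $\theta G/2$. By Chebyshev's inequality, this has probability at most $1/(\theta G)=1/(64q)$. Summing over the $q$ rows proves the lemma. ∎

Following true bundles through the later levels, each slot of level $i$ has $n_d/n_i$ *descendants* at level $d$. One of them, the slot's *heir*, inherits its cap, and the others have infinite cap. Given the layouts, the heirs of the level-$i$ slots are independent and uniform. Every slot of level $i$ has cap at least $1/(16q_i)$.

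Say that a descendant is *touched for level $i$* when its effort reaches $1/(32q_i)$. A flag of level $i$ is *touched* when its effort reaches $b_i/32$. Before it is touched, a component reveals nothing about its cap.

Put $\zeta=2^{-40}$. Level $i$ is *cheap* if the policy touches at most a fraction $\zeta$ of its $2^in_d$ descendants and at most a fraction $\zeta$ of its flags.

**Lemma 6.** *For every policy and every level $i$, the probability that level $i$ is cheap and one of its true flags is touched is at most $1/8$.*

**Proof.** Stop the policy when it is about to exceed either quota. We bound the probability that the stopped run touches a true flag, using two modified experiments.

*Experiment A* gives the true flags of level $i$ infinite caps. The run is unchanged until one of them is touched, so the probability in question is unchanged.

In this experiment each of $p_1$ and $p_2$, taken separately, is uniform and independent of the run and $\omega$. Let $\phi$ be the number of touched flags of $\omega$, divided by $L$. The probability is then at most $\mathbb E_A\min\{1,\phi\}$.

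Call a slot of level $i$ *opened* when its heir is touched. Let $U$ be the event that more than $\theta bq/4$ of the slots created from $\omega$ are opened. Put $H=1$ on $U$ and $H=\min\{1,\phi\}$ otherwise. It suffices to bound $\mathbb E_AH$.

*Experiment B* is Experiment A with $Y_\omega$ also filled with code words. Condition on all randomness other than $f_\omega$ and $Y_\omega$, ignoring $p_1$ and $p_2$, which no longer affect the run. The run depends on $f_\omega$ and $Y_\omega$ only through the caps of opened slots. The cap of $(\omega,j,a,s)$ is determined by the entry $Y_\omega(j,a)$ and the values $f_\omega(j_v)$.

Thus $H$ can be computed by a procedure as in Lemma 5, which halts as soon as $U$ occurs. Consequently,

$$\mathbb E_AH\le\mathbb E_B\phi+\Pr\nolimits_B(U)+\frac1{64}. \tag{9}$$

In Experiment B, the cell $\omega$ is independent of the run and of the set of opened slots. The quota on flags gives $\mathbb E_B\phi\le2\zeta$.

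By the other quota, at most a fraction $\sqrt\zeta$ of the slots have more than a fraction $\sqrt\zeta$ of their descendants touched. Also, until a slot's heir is touched, the run coincides with the run in which that slot has infinite cap. The latter run does not depend on which descendant is the heir. Hence the heir is among the first $\sqrt\zeta\,n_d/n_i$ descendants touched with probability at most $\sqrt\zeta$.

The expected fraction of opened slots is therefore at most $2\sqrt\zeta$. There are $2bq$ slots created from $\omega$, so Markov's inequality gives

$$\Pr\nolimits_B(U)\le\frac{4\sqrt\zeta\,bq}{\theta bq/4}=\frac1{32}.$$

The right side of (9) is less than $1/8$. ∎

### 5.4 The Logarithmic Lower Bound

**Theorem 4.** *There are absolute constants $c_0>0$ and $k_0$ such that, for each $k\ge k_0$, some coherent system of order at most $k$ has the following property. For all $\epsilon\in(0,1]$, $\kappa\ge0$ and $K\ge1$, there are $T$, $t$ and a finitely supported distribution of nonincreasing log-convex curves such that:*

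*(i) each outcome has a plan $\tau^*\in X_T$ with $\|\bar h(\tau^*)\|\le1/K$; and*

*(ii) for these plans, every policy with budget at most $c_0T\ln k$ ends, with probability at least $1/2$, with*

$$F(h)>K\,Q(\bar h(\tau^*)).$$

**Proof.** Use the system above with $d=\lfloor(\log_2k-23)/3\rfloor$ and $T=3$. Components in no cut set can be deleted to make it coherent, since a policy for the smaller system is also a policy for the larger one. Choose $c_0$ and $k_0$ so that $d\ge1$ and $c_0T\ln k<\zeta d/64$ for all $k\ge k_0$.

*Most levels are cheap.* Charge effort $1/(64q_i)$ to each descendant touched for level $i$. The $q_i$ double, so the charges to a component over all levels do not exceed its effort. A level that exceeds its quota of descendants is therefore charged test time at least

$$\zeta\,2^in_d\cdot\frac1{n_d}\cdot\frac1{64q_i}=\frac{\zeta}{32}.$$

A level that exceeds its quota of flags spends at least $\zeta/32$ on those flags. As the budget is below $\zeta d/64$, more than $d/2$ levels are cheap.

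*Some cut set falls short.* By Lemma 6, the expected number of cheap levels with a touched true flag is at most $d/8$. By Markov's inequality, all the true flags are touched with probability at most $1/4$. By (8), some $Y_\omega$ fails to be irregular with probability at most $1/4$.

With probability at least $1/2$, then, Lemma 4 provides a cut set of total cap $r_d$ that contains an untouched true flag. Its total progress is at most $r_d-b_1/32\le r_d-1$.

*Comparison of reliabilities.* Put $\nu=1/(4NK)$ and $t=\nu/A$. Every hazard is at most $\nu\le1$, so $1-e^{-h_w}\ge h_w/2$. On the event just described,

$$F(h)\ge(\nu/2)^{k_d}e^{-\Lambda(r_d-1)}.$$

Take $z$ from Lemma 4 and let $\tau_w^*=\pi_wz_w+1/N$, so that $\tau^*\in X_3$. Choose $\Lambda$ with $e^\Lambda>K\,8^{k_d}|\mathcal C_d|$. Then choose $A>0$ so that $Ae^{-\Lambda z_w}\ge\kappa N$ for all $w$ and all outcomes.

Equations (2) and (7) give $\bar h_w(\tau^*)\le4\nu e^{-\Lambda z_w}$, which proves (i). They also give

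$$Q(\bar h(\tau^*))\le|\mathcal C_d|\,(4\nu)^{k_d}e^{-\Lambda r_d}.$$

Comparing the last two displays proves (ii). ∎

Since $F\le Q$, Theorem 4 applies whether risk is measured by $F$ or by $Q$. For fixed $\epsilon$ and $\delta<1/2$, the budget in Theorem 2 is therefore optimal up to a constant factor, in the worst case over systems of order at most $k$.

## 6 Conclusion

For nonincreasing log-convex growth curves, the worst-case cost of not knowing the curves is governed by the size of the minimal cut sets. Relative to the benchmark (2), the budget multiplier is $\Theta(\log k)$ for the cut set bound and $\Theta(k)$ for exact unreliability. It is $1+\epsilon$ for the cut set bound of tree systems and for the exact reliability of the systems in [12]. Fixed plans can require a multiplier of order $N$.

The constants have not been optimized. In particular, the value of $\kappa$ in (3) makes the guarantees informative only when many failures are observed. We also make no claim about running time, and Algorithm 2 sums over all minimal cut sets.

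The systems in Theorem 4 have far more than $k$ components, and their curves stop improving abruptly. The best multiplier as a function of $N$ alone remains open, as does the multiplier for mixtures of exponentials. Several resource constraints, as allowed in [12], may be approachable through online covering with convex costs [1].

## References

[1] Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. *Proceedings of FOCS*, 2016.

[2] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[3] E. Ben-Sasson, P. Harsha and S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM Journal on Computing* 35, 2005.

[4] A. Blum and K. Ravichandran. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. arXiv:2404.01198, 2024.

[5] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research* 34, 2009.

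[6] G. Carrozza, R. Pietrantuono and S. Russo. Dynamic test planning: a study in an industrial context. *International Journal on Software Tools for Technology Transfer* 16, 2014.

[7] D. W. Coit. Economic allocation of test times for subsystem-level reliability growth testing. *IIE Transactions* 30, 1998.

[8] L. H. Crow. Reliability analysis for complex, repairable systems. In *Reliability and Biometry*, SIAM, 1974.

[9] J. T. Duane. Learning curve approach to reliability monitoring. *IEEE Transactions on Aerospace* 2, 1964.

[10] X. Fontaine, S. Mannor and V. Perchet. An adaptive stochastic optimization algorithm for resource allocation. arXiv:1902.04376, 2019.

[11] A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. *Mathematics of Operations Research* 39, 2014. arXiv:1205.0175.

[12] M. Heydari and K. M. Sullivan. Robust allocation of testing resources in reliability growth. Manuscript, June 28, 2017.

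[13] C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica* 66, 2013.

[14] X. Li. Prior-free competitive ratios for improving bandits: scale, curvature and horizon are free, but not jointly under noise. arXiv:2609.17595, 2026.

[15] M. R. Lyu, S. Rangarajan and A. P. A. van Moorsel. Optimal allocation of test resources for software reliability growth modeling in software development. *IEEE Transactions on Reliability* 51, 2002.

[16] D. R. Miller. Exponential order statistic models of software reliability growth. *IEEE Transactions on Software Engineering* 12, 1986.

[17] J. K.-H. Quah. The comparative statics of constrained optimization problems. *Econometrica* 75, 2007.
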